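\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\usepackage[margin=3cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}

\title{Adaptive maximization of social welfare\\ under rational expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policymaker experiments with a tax rate in order to maximize social welfare.
Utility is unobserved, preferences change arbitrarily over time, and only the aggregate tax base is recorded.
Individuals are forward-looking and understand the experiment.
Their behavior during the experiment need not resemble their behavior under any permanent tax.

We determine the minimax regret of this problem, up to logarithmic factors.
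For overlapping generations with arbitrary quasi-linear dynamic preferences the rate is $T^{2/3}$, as in the static problem.
It is attained using reforms whose date and size are announced, and whose direction is decided by a coin flip.
Some surprise is necessary: if tax rates must be published in advance, the rate is $T^{5/7}$.
For infinitely lived households with bounded adjustment costs, the rate is $T^{4/5}$.
\end{abstract}

\section{Introduction}

Suppose that a government does not know how the public responds to a tax, and sets out to learn by varying the tax rate.
It cares about revenue and about private utility, but it never sees utility.
\citet{cck} show that such a government can limit its cumulative welfare loss over $T$ periods, relative to the best permanent tax, to roughly $T^{2/3}$, and that it cannot do better.
In their model each individual meets one tax rate and makes one decision.

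Many decisions affected by taxes are not of this kind.
People invest, buy durable goods, and time their income with future taxes in mind.
If the government runs a learning algorithm, they will respond to the algorithm, and not just to the current rate.
This is the critique of \citet{lucas}, and it creates two difficulties.
The response to a temporary tax can be a poor guide to the effect of a permanent one.
And the fluctuations needed for learning distort private plans, which lowers welfare.
Can the government still learn, and at what cost?
We answer this question for overlapping generations and for infinitely lived households.

\paragraph{Why a common tax rate?}
If each person could be assigned a personal tax rate for life, the problem would be a static one with delayed feedback.
Sales taxes, tariffs and posted prices, however, apply to everybody at a given date.
We therefore allow only one tax rate per period, and we let the policymaker see only the aggregate tax base.
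We assume neither stationarity, nor smoothness, nor concavity of preferences.

\paragraph{Finite lives and coin-flip reforms}
Suppose that individuals live for $H$ periods.
We give an algorithm with regret of order $H^{1/3}T^{2/3}$, up to logarithms, which is optimal.
Rational expectations thus leave the static rate in $T$ unchanged.

The algorithm rests on a revealed preference inequality.
A foreseen tax change of size $d$ can cost about $\sqrt d$ in welfare, even when long-run demand is smooth.
A change of $\pm d$, with the sign decided by a fair coin, costs only about $d$, whatever the form of preferences.
A learning algorithm has to move the tax in directions of its own choosing, but it can do so with fair coins, by doubling the step after each failure.
This multiplies the expected cost by only a logarithmic factor.

\paragraph{The cost of announcing}
Suppose instead that tax rates must be published early enough for every individual to know them at birth.
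The minimax regret is then of order $H^{2/7}T^{5/7}$, which is strictly worse.
Full predictability of taxes makes learning more expensive.

\paragraph{Infinite lives}
If households live forever and face adjustment costs of at most $H$, the minimax regret is of order $H^{1/5}T^{4/5}$.
No design of surprises or announcements improves on this.
The obstacle is now a lack of information.
Small long-run responses appear only when households expect a tax to last, and rational forecasts cannot be made to swing back and forth.

\paragraph{Roadmap}
Section \ref{sec:setup} describes the two models.
Section \ref{sec:olg} treats overlapping generations, and Section \ref{sec:inf} infinitely lived households.
Section \ref{sec:concl} concludes.
The theorems are proved in Appendix \ref{sec:proofs}.

\subsection{Background and literature}

\paragraph{Adaptive welfare maximization}
We take from \citet{cck} the objective, the recovery of utility by integrating demand, and the combination of exponential weights \citep{auer} with forced exploration.
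Their baseline model is a special case of ours with $H=1$.
They note that the envelope formula for welfare extends to dynamic choices.
It does so for permanent taxes; the difficulty addressed here is that an experimenting government does not offer permanent taxes.

\paragraph{Experiments with forward-looking agents}
Anticipation is known to bias estimates of tax effects \citep{leeper}.
In a dynamic investment model, \citet{hs} show that responses to policy shocks recover causal effects when the policy is a martingale.
That is the closest precedent for our coin flips.
We use the martingale property for another purpose, to bound the welfare cost of a reform for arbitrary preferences.
Unpredictable tax changes also arise, for a different reason, in the tax smoothing theory of \citet{barro}.
\citet{wu} remove the bias that forward-looking buyers create in switchback price experiments.
These papers do not study regret.

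\paragraph{Patient buyers and switching costs}
\citet{feldman} study a seller who announces prices in advance to unit-demand buyers, each of whom waits for the lowest price in a window.
\citet{klm} obtain regret $H^{1/3}T^{2/3}$ for that model, up to logarithms, by moving prices slowly.
Their argument uses the fact that a price change of size $d$ costs at most $d$.
We show that for general preferences their rate is unattainable with announced prices, and that coin flips restore it.
Our lower bounds use the multi-scale random walk of \citet{ddkp}.
Holding an action fixed over long blocks, as we do in Section \ref{sec:inf}, is a standard device \citep{arora}.
That a utility loss of $d$ permits a behavioral distortion of $\sqrt d$ is familiar from \citet{chetty}.

\section{Setup}
\label{sec:setup}

In period $t=1,\dots,T$ the policymaker sets a tax rate $x_t\in[0,1]$ and may make an announcement.
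Individuals then act, and the aggregate tax base $y_t$ becomes public.
An \emph{algorithm} maps each public history to a distribution over the current tax rate and announcement.\footnote{By Kuhn's theorem, this covers algorithms that keep some of their random draws secret.}
The policymaker is committed to the algorithm.

An individual takes a sequence of actions $a$.
Her \emph{type} specifies a utility $u(a)$ and tax bases $y_t(a)\ge0$, where $y_t(a)$ depends on her actions up to period $t$.
Her payoff is $u(a)-\sum_t x_ty_t(a)$.
For a fixed weight $\lambda\in(0,1)$, social welfare is
\[
\mathbb U_T=\underbrace{\sum_t x_ty_t}_{\text{Public revenue}}+\ \lambda\cdot(\text{total payoff of all individuals}).
\]

An \emph{economy} is an arbitrary joint distribution of types, unknown to the policymaker.
It may be a point mass, which gives the usual adversarial setting.
Each individual knows the economy, the algorithm, her own type, and the public history.
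Individuals are small.
In an \emph{equilibrium}, each maximizes her expected payoff, taking as given the process of public histories generated by the algorithm and by equilibrium behavior.

\paragraph{Overlapping generations}
Cohort $i=1,\dots,T$ has unit mass and acts in periods $i,\dots,\min(i+H-1,T)$.
Its action sets are compact, its utility and tax bases are continuous, and its lifetime tax base $Y(a)=\sum_ty_t(a)$ is at most $1$.
Nothing else is assumed about preferences, so that storage, habits and irreversible investment are all allowed.

For a given cohort and any real $x$, fix a plan $a(x)$ that is optimal under a constant tax $x$.
To resolve ties, we assume that the cohort follows $a(x)$ whenever it is told at birth that the tax will be $x$ throughout its life.
Write
\[
v(x)=\max_a\,[u(a)-xY(a)],\qquad G(x)=Y(a(x)),\qquad U(x)=xG(x)+\lambda v(x).
\]
Long-run demand $G$ is non-increasing, with values in $[0,1]$.
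Adding a constant to $u$, we normalize $v(1)=0$.
Since $-G$ is a subgradient of the convex function $v$, we get $v(x)=\int_x^1G$, and $0\le U\le1$ on $[0,1]$.

An algorithm is \emph{announced} if it publishes each $x_t$ by period $\max(1,t-H+1)$, so that every cohort knows its tax rates at birth.

\paragraph{Infinitely lived households}
In the second model a unit mass of households lives through all $T$ periods.
In each period a household picks a state $s_t$ from a compact set.
It has tax base $y_t(s_t)$ and utility $u_t(s_t)-c_t(s_{t-1},s_t)$.
The functions $y_t$ and $u_t$ are continuous, and the adjustment cost $c_t\in[0,H]$ is lower semicontinuous.
Its tax base over any $H$ consecutive periods is at most $H$, which holds for instance if $y_t\le1$.
The effects of a past tax need never die out in this model.

In both models $H\le T$ is a positive integer known to the policymaker.

\subsection{Regret}

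Let $\mathbb U_T(x)$ be welfare when the rate $x$ is declared permanent at the outset, and individuals optimize accordingly.
The regret of an algorithm is
\[
\Reg=\sup\ \sup_{x\in[0,1]}\big(E[\mathbb U_T(x)]-E[\mathbb U_T]\big),
\]
where the first supremum is over all economies and their equilibria.
Behavior differs between the two terms, because expectations do.
Our upper bounds hold in every equilibrium.
Our lower bounds exhibit, for every algorithm, an economy together with an equilibrium.

\subsection{Comparison to related learning problems}

Table \ref{tab} summarizes the results.
The proofs in the appendix also apply to monopoly pricing, $\lambda=0$, except for the first claim of Theorem \ref{th:lowolg}, which relies on a cited bound.

\begin{table}[h]
\caption{Minimax regret, up to logarithmic factors}
\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\toprule
Population & Algorithms & Rate & Source\\
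\midrule
Static individuals & All & $T^{2/3}$ & \citet{cck}\\
Overlapping generations & All & $H^{1/3}T^{2/3}$ & Theorems \ref{th:lowolg} and \ref{th:upolg}\\
Overlapping generations, $H\ge2$ & Announced & $H^{2/7}T^{5/7}$ & Theorems \ref{th:lowolg} and \ref{th:upolg}\\
Infinitely lived households & All & $H^{1/5}T^{4/5}$ & Theorems \ref{th:lowinf} and \ref{th:upinf}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Static guarantees can be harmful}
Let $H=2$.
Each cohort decides when young whether to invest.
Investment yields utility $1/2$ and one unit of tax base when old.
A permanent tax just below $1/2$ gives welfare close to $T/2$.

The current base does not respond to the current tax, so static accounting regards $x=1$ as optimal, and measures regret as $(1-\lambda)E\sum_ty_t(1-x_t)$.
A cohort invests only if it expects a tax of at most $1/2$.
Static regret is therefore at least $\frac{1-\lambda}2E\sum_ty_t$.
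Any algorithm that makes it $o(T)$, as Exp3 and its variants are built to do, reduces investment and welfare to $o(T)$.
This is the capital levy problem of \citet{kp}.

\section{Regret bounds for overlapping generations}
\label{sec:olg}

\subsection{Lower bounds}

\begin{theo}[Lower bounds for overlapping generations]
\label{th:lowolg}
There are constants $c,T_0>0$, depending only on $\lambda$, such that the following holds whenever $T\ge T_0H$.
\begin{enumerate}
\item Every algorithm has $\Reg\ge c\,H^{1/3}T^{2/3}$.
\item If $H\ge2$, every announced algorithm has $\Reg\ge c\,H^{2/7}T^{5/7}/\log(T/H)$.
\end{enumerate}
\end{theo}

\paragraph{Sketch of proof}
The first claim follows from the static bound.
For the second, take $H=2$.
We construct preferences under which about $1/\epsilon$ tax rates are almost equally good, and one of them is better by about $\epsilon$.
Under a constant tax, each cohort slightly prefers a rigid plan to a flexible plan whose tax base is smaller by about $\sqrt\epsilon$.
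A foreseen tax change of size $\epsilon$, in either direction, makes flexibility worthwhile, and so costs $\sqrt\epsilon$ in revenue.

The level of demand drifts in such a way that the policymaker learns only from tax changes.
Finding the best rate takes about $\epsilon^{-3}$ of them.
Regret is thus of order at least $\min(\epsilon T,\epsilon^{-5/2})$, and $\epsilon=T^{-2/7}$ gives the claim.

\subsection{Algorithms that achieve the lower bounds}

\paragraph{The cost of a reform}
The \emph{contribution} of a cohort is the tax it pays plus $\lambda$ times its payoff.

\begin{lem}[Welfare during a reform]
\label{lem:reform}
Conditional on its information at birth, the expected contribution of a cohort is non-negative.
Moreover, for $d>0$ and $b\le1$:
\begin{enumerate}
\item If its tax rates are sure to lie in $[b-d,b]$, then for every $\tau>0$ its expected contribution is at least
\[
U(b)-d-d/\tau-[G(b)-G(b+\tau)].
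\]
\item Suppose that the tax is $b-d$ until a known date, at which a fair coin is tossed, and is $b$ or $b-2d\ge0$ afterwards, according to the coin.
Then its expected contribution is at least
\[
U(b)-2d-[G(b)-G(b+d)].
\]
\end{enumerate}
\end{lem}

\begin{proof}
If taxes never exceed $b$, the plan $a(b)$ secures a payoff of $v(b)$.
With $b=1$ this gives non-negativity.
In both remaining claims it suffices to bound revenue.
We use that the realized plan satisfies $u-zY\le v(z)$ for every $z$.

In the first case $E[u-(b-d)Y]\ge v(b)$.
Taking $z=b+\tau$ gives
\[
(d+\tau)E[Y]\ge v(b)-v(b+\tau)\ge\tau G(b+\tau).
\]
So $E[Y]\ge G(b+\tau)-d/\tau$, and expected revenue is at least $bE[Y]-d$.

In the second case let $x=b-d$, and let $x'=x\pm d$ be the later rate.
Actions taken before the toss are independent of $x'$, and $E[x']=x$.
The expected tax bill of any strategy therefore equals $E[x'Y]$.
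The plan $a(x)$ is available, so $E[u-x'Y]\ge v(x)$.
Now take $z=x'+d$, which is $x$ or $x+2d$ with equal probability:
\[
d\,E[Y]\ge v(x)-E[v(x'+d)]=\tfrac12[v(x)-v(x+2d)]\ge d\,G(x+2d).
\]
So $E[Y]\ge G(b+d)$, and expected revenue is at least $bE[Y]-2d$.
\end{proof}

For Lipschitz $G$, the first loss is of order $\sqrt d$ and the second of order $d$.
We will not need $G$ to be Lipschitz.
The algorithm sweeps through the tax rates in increasing order, and the increments of $G$ along the way add up to at most $1$.

\paragraph{Choosing target rates}
Let $\X=\{0,1/K,\dots,(K-1)/K\}$.
For a function $g$ on $\X$, define the associated welfare
\[
\W g(z)=z\,g(z)+\frac\lambda K\sum_{z'\in\X,\,z'>z}g(z').
\]
Algorithm \ref{alg:learn} is a batched variant of the tempered Exp3 algorithm of \citet{cck}.
In each round it proposes $B$ tax rates and receives one measurement for each.

\begin{algorithm}[t]
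\caption{Batched exponential weights}
\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE Integers $K\ge2$ and $B\ge1$. Set $\eta=1/(K(1+K/B))$.
\FOR{rounds $r=1,2,\dots$}
\STATE Let $q_r(z)\propto\exp\big(\eta\sum_{s<r}\W\hat g_s(z)\big)$ and $p_r(z)=(1-1/K)\,q_r(z)+1/K^2$ on $\X$.
\STATE Draw $B$ rates independently from $p_r$, and call them $z_1,\dots,z_B$, in any order.
\STATE Obtain measurements $o_1,\dots,o_B\in[0,1]$, and set
\[
\hat g_r(z)=1-\frac1B\sum_{j=1}^B\frac{\mathbf 1(z_j=z)(1-o_j)}{p_r(z)}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Visiting the target rates}
Algorithm \ref{alg:sweep} turns these proposals into a path of taxes.
Time is divided into \emph{stages} of $H$ periods, within which the tax is constant.
A round lasts $(B+1)\ell$ stages and contains $B$ \emph{slots} of $\ell$ stages each.
The tax is zero after the last complete round.

\begin{algorithm}[t]
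\caption{One round of the sweep}
\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Sort the $B$ draws in increasing order and apply a uniformly random cyclic shift.
Call the result $z_1,\dots,z_B$, and put $z_{B+1}=z_1$.
\STATE Draw $J$ uniformly from $\{0,\dots,\ell-1\}$.
Slot $j$ consists of stages $J+(j-1)\ell+1,\dots,J+j\ell$.
Outside the slots the tax is $z_1$.
\STATE Publish $J,z_1,\dots,z_B$ one stage before the round begins (at once, in round 1).
\FOR{slots $j=1,\dots,B$}
\STATE Keep the tax at $z_j$ for three stages.
Let $o_j$ be the aggregate tax base of the second stage, divided by $2H$.
\STATE At the start of each of the next $\ell-2$ stages, with current tax $x$ and target $b=z_{j+1}$:\\
\emph{Announced version:} Move to $b$.\\
\emph{Coin-flip version:} If $b/2\le x<b$, toss a fair coin and move to $b$ or to $2x-b$. Otherwise move to $b$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

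The announced version uses $\ell=3$.
The coin-flip version uses $\ell=\lceil\log_2K\rceil+2$.
Each unlucky toss doubles the distance to the target, and this distance starts at $1/K$ or more and stays below $1$.
The target is therefore always reached by the first stage of the next slot.
All measurements are complete before the last stage of the round, in time to publish the next schedule.

Everybody alive in a measured stage faces a known constant tax, so the measurement reveals long-run behavior.
The random offset $J$ makes the measured stages representative.
The random shift prevents the economy from timing its most sensitive cohorts to coincide with particular reforms.

\begin{theo}[Upper bounds for overlapping generations]
\label{th:upolg}
Let $N=T/H$.
There is a universal constant $C$ such that:
\begin{enumerate}
\item The coin-flip version, with $B=K=1+\lceil(N/\log^2(2N))^{1/3}\rceil$, has
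\[
\Reg\le C\,H^{1/3}T^{2/3}\log(2N)^{2/3}.
\]
\item The announced version, with $K=1+\lceil(N/\log(2N))^{2/7}\rceil$ and $B=\lceil K^{3/2}\rceil$, has
\[
\Reg\le C\,H^{2/7}T^{5/7}\log(2N)^{2/7}.
\]
\end{enumerate}
\end{theo}

Under either version, the distribution of a cohort's tax rates is fixed and public at its birth.
Individuals need no forecasts about each other, and cannot gain by misleading the algorithm.

\section{Regret bounds for infinitely lived households}
\label{sec:inf}

With infinite lives, no period is free of the influence of past and future tax rates.

\begin{theo}[Lower bound for infinite lives]
\label{th:lowinf}
There are constants $c,T_0>0$, depending only on $\lambda$, such that for $T\ge T_0H$ every algorithm has
\[
\Reg\ge c\,H^{1/5}T^{4/5}/\log(T/H)^2.
\]
\end{theo}

\begin{theo}[Upper bound for infinite lives]
\label{th:upinf}
Let $N=T/H$ and $K=1+\lceil(N/\log(2N))^{1/5}\rceil$.
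Run Algorithm \ref{alg:learn} with $B=1$, in rounds of $L=HK^2$ periods.
Announce $z_1$ at the start of each round, keep it throughout the round, and let $o_1$ be the average tax base of the round.
Then, for a universal constant $C$,
\[
\Reg\le C\,H^{1/5}T^{4/5}\log(2N)^{1/5}.
\]
\end{theo}

\paragraph{Sketch of proof}
Take $H=1$ and ignore logarithms.
A response of size $\epsilon$ is worth only $\epsilon^2$ per period to a household.
It outweighs adjustment costs once the tax has been fixed for $\epsilon^{-2}$ periods.
Learning takes $\epsilon^{-3}$ such rounds, so that $T=\epsilon^{-5}$.
This is the upper bound.

The lower bound shows that no faster experiment exists.
Households receive a bounded bonus that depends on their cumulative activity over an epoch of $\epsilon^{-2}$ periods.
The marginal bonus is positive only if the average tax in the epoch is close to a hidden value.
Current demand moves with the households' \emph{forecast} of this marginal bonus.
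As before, the policymaker can detect only changes in demand.
But the forecast is a martingale of size $\epsilon$, so its expected squared changes sum to at most $\epsilon^2$ per epoch, whatever the policymaker does.
An entire epoch then carries no more information than one observation in the static problem.

\section{Conclusion}
\label{sec:concl}

\paragraph{Implications}
Rational expectations do not prevent a government from learning the best permanent tax, even without a model of private behavior.
What they cost depends on planning horizons and on the design of reforms.
With finite horizons, the date, size and odds of every reform can be public, and nothing is lost in the rate of learning.
Making the direction public as well raises the exponent from $2/3$ to $5/7$.

\paragraph{Limitations}
Like \citet{cck}, we exclude income effects and compare with constant policies.
We also assume commitment and a known bound $H$.
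The $T^{5/7}$ and $T^{4/5}$ lower bounds use persistent aggregate shocks, and we have not determined the rates for stationary economies.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries for the lower bounds}
\label{sec:prelim}

In the lower bounds, $O(\cdot)$ and $o(\cdot)$ refer to a number of steps $N\to\infty$.
They may depend on $\lambda$, but not on $H$ or on the algorithm.
We write $w=\lfloor\log_2N\rfloor+1$ and $\phi(r)=\max(1-|r|,0)$.

\paragraph{A demand curve with flat welfare}
Let $G^0(x)=x^{\lambda-1}$ on $[1/2,1]$, and extend it to $[-1,1/2]$ by its tangent at $1/2$.
Its slope lies in $[-4,-(1-\lambda)]$.
We have $1\le G^0\le8$, and $G^0\le4$ on $[0,1]$.
Put
\[
v^0(x)=\int_x^1G^0,\qquad U^0(x)=xG^0(x)+\lambda v^0(x).
\]
The derivative of $U^0$ is $(1-\lambda)G^0+x(G^0)'$.
It vanishes on $[1/2,1]$, and has slope at most $-(1-\lambda)$ on $[0,1/2]$.
Hence
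\begin{equation}
\label{eq:flat}
U^0=1\text{ on }[\tfrac12,1],\qquad U^0\le1\text{ on }[0,1],\qquad U^0\le1-\tfrac{1-\lambda}{32}\text{ on }[0,\tfrac14].
\end{equation}

\paragraph{Aggregate shocks}
We use the walk of \citet{ddkp}, with bounded increments.
Let $\rho(t)$ be $t$ with its lowest non-zero binary digit set to zero.
Put $e_0=0$ and $e_t=e_{\rho(t)}+\xi_t$ for $t\le N$.
The $\xi_t$ are independent, with density $f(\xi)=2w\cos^2(\pi w\xi)$ on $|\xi|\le1/(2w)$.
Each $e_t$ is a sum of at most $w$ increments, so $|e_t|\le1/2$.
The intervals $(\rho(t),t]$ of a given length are disjoint, so
\begin{equation}
\label{eq:width}
\text{each integer belongs to at most $w$ of the intervals }(\rho(t),t].
\end{equation}

Consider the following experiment.
In step $t$ the policymaker moves according to a fixed algorithm, and then sees $o_t=e_t+d_t$.
The \emph{drift} $d_t$ is a function of the history before $o_t$, and $o_0=d_0=0$.
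Given this history, $o_t$ has density $f(\,\cdot-o_{\rho(t)}-d_t+d_{\rho(t)})$.
We also allow independent copies of the walk to be run one after another, each with its own root $0$.

\begin{lem}[Distinguishing two drifts]
\label{lem:tv}
Let $P$ and $P'$ be the laws of the history under drifts $d$ and $d'$.
Evaluating both drifts on the same history, let
\[
D=\sum_t\big(d_t-d_{\rho(t)}-d'_t+d'_{\rho(t)}\big)^2.
\]
Then $\TV(P,P')\le P(D>\bar D)+7w\sqrt{\bar D}$ for every $\bar D>0$.
The same holds for a block of steps that starts from a common history, with the sum restricted to that block.
\end{lem}

\begin{proof}
This is a standard Hellinger argument.
Since $\int((\sqrt f)')^2=\pi^2w^2$, the affinity $\int\sqrt{f(\xi)f(\xi-s)}\,d\xi$ is at least $1-5w^2s^2$.

Suppose that the one-step affinities of two laws are at least $1-\alpha_t$, where $\sum_t\alpha_t\le\alpha\le1$ along every history.
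Then their overall affinity is at least $1-\alpha$.
This follows by induction on the number of steps, because $(1-\alpha_1)(1-\alpha+\alpha_1)\ge1-\alpha$.

Let $P''$ use the transitions of $P'$ as long as the partial sum defining $D$, including the current term, is at most $\bar D$, and those of $P$ afterwards.
The affinity of $P$ and $P''$ is at least $1-5w^2\bar D$, so $\TV(P,P'')\le w\sqrt{10\bar D}$.
The laws $P''$ and $P'$ agree on $\{D\le\bar D\}$, so
\[
\TV(P'',P')\le P''(D>\bar D)\le P(D>\bar D)+\TV(P,P'').
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Theorem \ref{th:lowolg} (Lower bounds for overlapping generations)}

\paragraph{The first claim}
Theorem 1 of \citet{cck} concerns static individuals with demand $\mathbf 1(x\le v)$.
It states that for every algorithm and horizon $n$ there is a distribution of i.i.d.\ valuations in $[0,1]$ with regret at least $c_\lambda n^{2/3}$, where $c_\lambda>0$.
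Let the $H$ cohorts born in $((j-1)H,jH]$ act only at date $jH$, as copies of the $j$th static individual.
This gives regret at least $c_\lambda H\lfloor T/H\rfloor^{2/3}$.

\paragraph{Reduction to two dates}
For the second claim let $b=\lfloor H/2\rfloor$ and $N=\lfloor T/b\rfloor-1$.
For $n\le N$, generation $n$ consists of the $b$ cohorts born in $((n-1)b,nb]$.
They share a type, and have a tax base only at dates $nb$ and $(n+1)b$, at which they are all alive.
Later cohorts are inactive.

Under an announced algorithm, generation $n$ knows its two tax rates $x,x'$ at birth.
Write $m=(x+x')/2$ and $\delta=|x-x'|$, with a subscript $n$ where needed.
We construct types with lifetime base at most $7$, and count one cohort per generation.
After dividing utilities and bases by $7$, actual regret is $b/7$ times the regret computed below.

\paragraph{Defining a family of economies}
Fix a smooth function $\beta$ of period $1$, with values in $[1,2]$, such that $\beta'\ge-1$ everywhere and $\beta'=-1$ on $[0,1/2]$.
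Let $C_\beta=\sup(\beta'^2+|\beta''|)\ge1$, and set
\[
\epsilon=\frac{N^{-2/7}}w,\qquad h=\sqrt\epsilon,\qquad\theta=\frac{(1-\lambda)\epsilon}{16},\qquad\kappa=\frac{1-\lambda}{256\,C_\beta}.
\]
For large $N$ there are $K\ge1/(16\epsilon)$ points $z_k\in[1/2+\epsilon,1-\epsilon]$, at least $2\epsilon$ apart, with $\beta'(z_k/h)=-1$.
Let $d^k(r)=\theta\phi((r-z_k)/\epsilon)$ for $k=1,\dots,K$, and $d^0=0$.
In economy $k$, generation $n$ has indirect utility
\begin{align*}
V(m,\delta)&=\int_m^1G^0(r)\big(1+e_n+d^k(r)\big)\,dr+\kappa Q(m,\delta),\\
Q(m,\delta)&=\frac{hm}{1-\lambda}+\epsilon\,\beta(m/h)\exp(-\delta/\epsilon)+2\delta.
\end{align*}

\paragraph{These are valid preferences}
Write $\omega=\exp(-\delta/\epsilon)$.
Then
\[
Q_m=\frac h{1-\lambda}+h\beta'\omega,\qquad Q_\delta=2-\beta\omega\in[0,2].
\]
Since $\beta\ge1$, the Hessian of $Q$ in direction $(s,t)$ is
\[
\omega\big(\beta''s^2-2\beta'st/h+\beta t^2/h^2\big)\ge-C_\beta s^2.
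\]
The integral term has second derivative at least $(1-\lambda)/2-4\theta/\epsilon=(1-\lambda)/4$ in $m$.
So $V$ is convex in $(m,\delta)$ and non-decreasing in $\delta$.
It is therefore convex in $(x,x')$, and has the subgradient $-(y,y')$, where
\[
y=-\tfrac12V_m-V_\delta\operatorname{sign}(x-x'),\qquad y'=-\tfrac12V_m+V_\delta\operatorname{sign}(x-x'),
\]
and $\operatorname{sign}(0)=0$.
We have $1/2-o(1)\le-V_m\le6+o(1)$ and $V_\delta\le2\kappa$.
For large $N$, then, $y,y'\ge0$ and $y+y'\le7$.

At its first date, let the generation choose its two bases and its utility from the closure of the set of triples $(y,y',V+xy+x'y')$, as $(x,x')$ ranges over $[0,1]^2$.
By the subgradient inequality, the triple indexed by the actual tax rates is optimal, with payoff $V$.
We select this equilibrium.

The pair $(y,y')$ is a known function of the tax rates and of $o_n=e_n+d^k(m_n)$.
We may reveal $o_n$ to the policymaker at the end of date $nb$.
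This is the experiment of Section \ref{sec:prelim}, with drift $d^k(m_n)$.
Denote its law by $P_k$.

\paragraph{Tax changes are costly}
The contribution of a generation is $\lambda V-mV_m-\delta V_\delta$.
The part due to $Q$ is $\kappa$ times
\[
\lambda Q-mQ_m-\delta Q_\delta=-hm(1+\beta'\omega)-2(1-\lambda)\delta+(\lambda\epsilon+\delta)\beta\omega.
\]
Here $1+\beta'\omega\ge1-\omega\ge\frac12\min(1,\delta/\epsilon)$, and the last term lies in $[0,2\epsilon]$.
The remaining part is
\[
(1+e_n)U^0(m)+m^\lambda d^k(m)+\lambda\int_m^1G^0d^k,
\]
whose last term lies in $[0,2\theta\epsilon]$.
For large $N$ we have $2\kappa\epsilon+2\theta\epsilon\le\theta/4$.
When $m\le1/4$, \eqref{eq:flat} gives a loss of at least $(1-\lambda)/64\ge\kappa h/8$.
In all cases, therefore, the contribution is at most
\[
1+e_n+d^k(m_n)+\frac\theta4-\frac{\kappa h}8\min(1,\delta_n/\epsilon).
\]
The permanent tax $z_k$ yields at least $1+e_n+\theta/2$ in economy $k$, and at least $1+e_n$ in economy $0$.

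Let $M=\sum_n\min(1,\delta_n/\epsilon)$, and let $N_k$ count the $n$ with $|m_n-z_k|<\epsilon$.
The regrets in economy $0$ and in economy $k\ge1$ are at least
\begin{equation}
\label{eq:tworegrets}
\frac{\kappa h}8E_0[M]-\frac{N\theta}4\qquad\text{and}\qquad\frac{N\theta}4-\theta E_k[N_k].
\end{equation}
If the first expression exceeds $N\theta/8$, we are done.
So assume otherwise, which gives $E_0[M]=O(hN)$.

\paragraph{Few tax changes reveal little}
Let $D_k=\sum_n(d^k(m_n)-d^k(m_{\rho(n)}))^2$, with $d^k(m_0)=0$.
By \eqref{eq:width},
\[
D_k\le\theta w\sum_n|d^k(m_n)-d^k(m_{n-1})|.
\]
At most one $d^k$ is non-zero at any point, so $\sum_k|d^k(m)-d^k(m')|\le2\theta\min(1,|m-m'|/\epsilon)$.
Also $|m_n-m_{n-1}|\le\max(\delta_n,\delta_{n-1})$.
It follows that $\sum_kD_k\le\theta^2w(1+4M)$.
Since also $\sum_kN_k\le N$, some $k$ satisfies both
\[
E_0[D_k]=O(w\epsilon^{7/2}N)=O(w^{-5/2})\qquad\text{and}\qquad E_0[N_k]=O(\epsilon N).
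\]
Lemma \ref{lem:tv} with $\bar D=w^{-9/4}$ and Markov's inequality give $\TV(P_0,P_k)=o(1)$.
Hence $E_k[N_k]=o(N)$, and the second expression in \eqref{eq:tworegrets} is at least $N\theta/8$ for large $N$.

In either case regret is at least $bN\theta/56$, which is of order $H^{2/7}T^{5/7}/\log(T/H)$.
\qed

\subsection{Theorem \ref{th:upolg} (Upper bounds for overlapping generations)}

We begin with the guarantee for Algorithm \ref{alg:learn}.
Write $\langle p,g\rangle=\sum_zp(z)g(z)$.

\begin{lem}[Regret of batched exponential weights]
\label{lem:hedge}
Let $\mathcal H_r$ be a $\sigma$-field that determines $p_r$, and given which the draws of round $r$ are i.i.d.\ from $p_r$.
Put $\bar g_r=E[\hat g_r\mid\mathcal H_r]$.
However the measurements are generated, every $z\in\X$ satisfies
\[
E\sum_{r\le R}\big[\W\bar g_r(z)-\langle p_r,\W\bar g_r\rangle\big]\le K(1+K/B)\log K+7R/K.
\]
\end{lem}

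\begin{proof}
The weights in $\W$ are non-negative and sum to at most $1$.
Hence $\hat U_r=\W\hat g_r$ satisfies
\[
-\frac1B\sum_jf_z(z_j)\le\hat U_r(z)\le1,\qquad f_z(z')=\frac{\mathbf 1(z'=z)}{p_r(z)}+\frac1{Kp_r(z')}.
\]
Under $p_r$, the function $f_z$ has mean $2$.
Its second moment is at most $2/p_r(z)+2K$, because $p_r\ge K^{-2}$.
The sum over $j$ does not depend on the order of the draws, so
\[
E[\hat U_r(z)^2\mid\mathcal H_r]\le5+(2/p_r(z)+2K)/B.
\]
As $q_r\le2p_r$, we get $E\langle q_r,\hat U_r^2\rangle\le6(1+K/B)$.

Apply $e^a\le1+a+a^2$, valid for $a\le1$, to the increments of $\log\sum_z\exp(\eta\sum_{s\le r}\hat U_s(z))$.
This gives the usual inequality
\[
\sum_r\big[\hat U_r(z)-\langle q_r,\hat U_r\rangle\big]\le\frac{\log K}\eta+\eta\sum_r\langle q_r,\hat U_r^2\rangle.
\]
Take expectations.
Since $\bar g_r$ and $\W\bar g_r$ have values in $[0,1]$, replacing $q_r$ by $p_r$ costs at most $1/K$ per round.
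\end{proof}

Generation $n$ now means the $H$ cohorts born in stage $n$ of a round.
They live only in stages $n$ and $n+1$.
Let $G_n$ and $U_n$ be the averages of their functions $G$ and $U$.
Let $R\le N/(B\ell)$ be the number of complete rounds.
Both versions have $B\ge K$.

\begin{enumerate}
\item \textbf{The target rates have low regret}\\
Let $\mathcal H_r$ be generated by all types and by the draws of earlier rounds.
Let $g_n(z)\in[0,2]$ be the aggregate base of stage $n$ under the permanent tax $z$, divided by $H$.
In slot $j$ the measured stage is $n_j=J+(j-1)\ell+2$, and $o_j=g_{n_j}(z_j)/2$.

Because of the random shift, each $z_j$ has law $p_r$, and it is independent of $J$.
As $(J,j)$ varies, $n_j$ takes each value in $\{2,\dots,B\ell+1\}$ once.
Thus
\[
2\bar g_r=\frac1{B\ell}\sum_{n=2}^{B\ell+1}g_n.
\]
Let $\bar G_r$ and $\bar U_r$ be the averages of $G_n$ and $U_n$ over $n=1,\dots,B\ell$.
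The displayed sum covers generations $2,\dots,B\ell$ entirely, and generations $1$ and $B\ell+1$ in part.
So $|2\bar g_r-\bar G_r|\le1/(B\ell)\le1/K$.

Monotonicity of $\bar G_r$ gives $|\W\bar G_r-\bar U_r|\le1/K$ on $\X$.
It also shows that rounding $x$ down to $\X$ lowers $\bar U_r(x)$ by at most $1/K$.
By Lemma \ref{lem:hedge}, for every $x\in[0,1]$,
\begin{equation}
\label{eq:targets}
E\sum_r\big[\bar U_r(x)-\langle p_r,\bar U_r\rangle\big]\le4K\log K+19R/K.
\end{equation}

\item \textbf{The cost of one transition}\\
Fix the type of a cohort, and a slot that leads from rate $a$ to rate $b$.
If born in position $1$ or $2$ of the slot, the cohort contributes $U(a)$.
If born in a later position, it contributes in expectation at least $U(b)$ minus a loss given by Lemma \ref{lem:reform}.
Let $\operatorname{cost}(a,b)$ be the sum of these losses over all positions, averaged over the coin tosses.

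The cost is zero if $a=b$.
It is at most $1$ if $a>b$, since only position $3$ is affected.
Now let $\delta=b-a>0$.
In the announced version,
\begin{equation}
\label{eq:costann}
\operatorname{cost}(a,b)\le\delta+\delta/\tau+G(b)-G(b+\tau).
\end{equation}
In the coin-flip version, consider $i\ge0$ with $2^i\delta\le b$.
The tax in position $3+i$ is $b-2^i\delta$ with probability $2^{-i}$, and has otherwise reached $b$.
At the largest such $i$ the move is made without a toss.
It has probability $2^{-i}<2\delta/b$ and loses at most $1$.
Therefore
\begin{equation}
\label{eq:costcoin}
\operatorname{cost}(a,b)\le\frac{2\delta}b+2\ell\delta+\sum_{i:\,2^i\delta\le b}2^{-i}\big[G(b)-G(b+2^i\delta)\big].
\end{equation}

\item \textbf{The cost of a sweep}\\
We bound the sum of $\operatorname{cost}(a,b)$ over the $B$ transitions by a number $\Lambda$, for every type and every sample.
At most one transition goes down.
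For those that go up, the intervals $(a,b]$ are disjoint, and the $\delta$ sum to at most $1$.
For $s\in\{1/K,2/K,\dots,2\}$ let $\pi(s)=G(s-1/K)-G(s)$.
These masses are non-negative and sum to at most $1$.

In \eqref{eq:costann} take $\tau=\lceil\sqrt K\rceil/K$.
Each $\pi(s)$ is counted for at most $K\tau$ values of $b$.
So we may take $\Lambda=3+2\sqrt K$ in the announced version.

In \eqref{eq:costcoin}, we have $\delta/b\le\sum_{z\in\X\cap(a,b]}1/(Kz)$, so the first terms sum to at most $2(1+\log K)$.
In the last term, the coefficient of $\pi(s)$ vanishes unless $s>b$, and is then at most
\[
\sum_{i:\,2^i\delta\ge s-b}2^{-i}\le\frac{2\delta}{\max(\delta,s-b)}\le\frac{4\delta}{s-a}\le\sum_{z\in\X\cap[a,b)}\frac4{K(s-z)}.
\]
Over all transitions these coefficients sum to at most $4(1+\log2K)$.
So we may take $\Lambda=O(\ell)$ in the coin-flip version.

\item \textbf{Spreading the cost over generations}\\
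A cohort of generation $n\in\{\ell,\dots,B\ell\}$ is born inside a slot, whatever the value of $J$.
Its position in that slot is uniform.
Given $J$, the types and the sample, the transition of that slot is uniform over the $B$ transitions.
Its expected loss is thus at most $\Lambda/(B\ell)$.
Both ends of the transition have law $p_r$.
The expected contribution of generation $n$, divided by $H$, is consequently at least $E\langle p_r,U_n\rangle-\Lambda/(B\ell)$.

All other generations contribute at least zero.
Expected welfare from the cohorts born in round $r$, divided by $H$, is therefore at least $B\ell\,E\langle p_r,\bar U_r\rangle-\ell-\Lambda$.
Under the permanent tax $x$ it is at most $B\ell\,E[\bar U_r(x)]+\ell$.

\item \textbf{Collecting inequalities}\\
Fewer than $H(B+1)\ell$ cohorts are born after the last complete round, and each loses at most $1$.
Together with \eqref{eq:targets}, this gives
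\[
\frac{\Reg}H=O\Big(B\ell K\log K+\frac NK+\frac{N\Lambda}{B\ell}\Big).
\]
This is $O(K^2\log^2K+N/K)$ for the coin-flip version, and $O(K^{5/2}\log K+N/K)$ for the announced version.
The stated values of $K$ give the theorem.\qed
\end{enumerate}

\subsection{Theorem \ref{th:lowinf} (Lower bound for infinite lives)}

Households will be active only at the $N=\lfloor T/H\rfloor$ multiples of $H$, which we number $1,\dots,N$.
We construct two groups of unit mass, with bases at most $6$ and adjustment costs at most $1$.
Giving each group mass $1/2$, and multiplying bases, utilities and costs by $H/6$, produces an admissible economy and multiplies regret by $H/12$.

\paragraph{Defining a family of economies}
Set
\[
\epsilon=\frac{N^{-1/5}}{w^2},\quad\theta=\frac\epsilon2,\quad\kappa=\frac{1-\lambda}8,\quad L=\lceil N^{2/5}w\rceil,\quad R=\Big\lfloor\frac NL\Big\rfloor,\quad K=\Big\lfloor\frac\kappa{8\epsilon}\Big\rfloor.
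\]
Note that $L\epsilon^2=O(w^{-3})$.
There are $R$ epochs of $L$ dates, each with an independent copy of the walk $e$.
Any remaining dates are inactive.
Let $F=\kappa v^0$ on $[-1,1]$, so that $0\le F\le2$ and $\kappa\le-F'\le1$.

The first group has no adjustment costs, and has demand $S_t=(1+e_t)G^0-F$ at date $t$.
This function is non-negative and non-increasing on $[0,1]$.
It is generated by states $p\in[0,1]$ with base $S_t(p)$ and utility $pS_t(p)+\int_p^1S_t$, for which $p=x_t$ is optimal.
The shocks $e$ are part of the type of this group only.

The second group chooses $p_t\in[-1,1]$, with base $F(p_t)$ and utility $p_tF(p_t)+\int_{p_t}^1F$.
At the end of each epoch it also receives a bonus $\psi(Z)$, where $Z$ is its total base in the epoch.
In economy $k\in\{1,\dots,K\}$,
\[
\psi(0)=0,\qquad\psi'(Z)=\theta\,\phi\Big(\frac{Z/L-4k\epsilon}\epsilon\Big).
\]
Thus $0\le\psi\le L\theta\epsilon<1$ for large $N$.
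To fit the model, add the running total of the base to the state, and charge an adjustment cost of $1$ whenever it is updated incorrectly.
Incorrect updating is never worthwhile.

\paragraph{An equilibrium exists for every algorithm}
View the second group's payoff in an epoch as a function of its $L$ bases.
Flow utility has derivative $p_t$ and second derivative $1/F'\le-1$, while $\psi'$ is Lipschitz with constant $1/(2L)$.
The payoff is therefore concave, with partial derivatives $p_t-x_t+\psi'(Z)$.
Let $\mathcal F_t$ be the public history when households act at date $t$.
By concavity and iterated expectations, a strategy is optimal if
\begin{equation}
\label{eq:foc}
p_t=x_t-\mu_t,\qquad\mu_t=E[\psi'(Z)\mid\mathcal F_t].
\end{equation}

Take any family $\mu$ of measurable functions from public histories to $[0,\theta]$, and let $p_t=x_t-\mu_t$.
The aggregate base is then $G^0(x_t)(1+e_t+d_t)$, where
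\begin{equation}
\label{eq:drift}
d_t=\frac{F(x_t-\mu_t)-F(x_t)}{G^0(x_t)}\in[\kappa\mu_t,\ \kappa\mu_t+2\kappa\mu_t^2].
\end{equation}
This is again the experiment of Section \ref{sec:prelim}.
Let $(\Gamma\mu)_t$ be the expectation of $\psi'(Z)$ for the current epoch, computed from the given history with the transitions of this experiment.

Suppose that $\mu$ and $\mu'$ differ by at most $\iota$ everywhere.
On any history, the values of $\psi'(Z)$ differ by at most $\iota/2$, and the drifts by at most $\iota$.
By Lemma \ref{lem:tv} with $\bar D=4L\iota^2$, the two laws of the rest of the epoch are within $14w\sqrt L\,\iota$ in total variation.
So
\[
\|\Gamma\mu-\Gamma\mu'\|_\infty\le\big(\tfrac12+14\theta w\sqrt L\big)\iota=\big(\tfrac12+o(1)\big)\iota.
\]
For large $N$ the map $\Gamma$ is a contraction.
Its fixed point satisfies \eqref{eq:foc} and is an equilibrium.
Let $P_k$ be its law, and let $P_0$ be the law with zero drift.

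\paragraph{Regret in terms of hits}
Call an epoch a \emph{hit} for $k$ if the average of $F(x_t)$ over the epoch differs from $4k\epsilon$ by less than $2\epsilon$.
Let $N_k$ be the number of hits.
An epoch is a hit for at most one $k$.
Since $0\le F(p_t)-F(x_t)\le\mu_t\le\theta$, we have $\psi'(Z)=0$ unless the epoch is a hit.

Leaving out the bonus, welfare at date $t$ is
\[
(1+e_t)U^0(x_t)+x_t[F(p_t)-F(x_t)]-\lambda\int_{p_t}^{x_t}[F(p_t)-F(r)]\,dr.
\]
This is at most $1+e_t+\mu_t$.
By \eqref{eq:foc}, $E_k\sum_t\mu_t\le L\theta E_k[N_k]$.

For comparison, let $p=F^{-1}(4k\epsilon)$ and $x=p+\theta$.
Since $4\epsilon\le4k\epsilon\le\kappa/2\le F(1/2)$, both lie in $[1/2,1]$.
Under the permanent tax $x$, the choice $p_t=p$ satisfies \eqref{eq:foc} with $\mu_t=\theta$.
Welfare per date is then at least $1+e_t+\kappa\theta/2-\theta^2$.
Allowing for the bonus, regret in economy $k$ is at least
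\begin{equation}
\label{eq:reginf}
RL\theta\Big(\frac\kappa2-\theta-\epsilon-\frac{E_k[N_k]}R\Big).
\end{equation}

\paragraph{Forecasts reveal little}
Consider one epoch, with dates numbered $1,\dots,L$ and $\mu_0=0$.
Work under $P_k$, conditional on the history before the epoch, and let $\alpha$ be the probability of a hit.
By \eqref{eq:foc}, $(\mu_t)_{t\ge1}$ is a martingale with $E[\mu_t^2]\le\theta^2\alpha$.
The increments $\mu_t-\mu_{t-1}$, $t\ge1$, are orthogonal, so \eqref{eq:width} gives
\[
E\sum_t(\mu_t-\mu_{\rho(t)})^2\le w\,E[\mu_L^2]\le w\theta^2\alpha.
\]
By \eqref{eq:drift},
\[
(d_t-d_{\rho(t)})^2\le2\kappa^2(\mu_t-\mu_{\rho(t)})^2+8\kappa^2\theta^2(\mu_t^2+\mu_{\rho(t)}^2).
\]
Consequently, for large $N$,
\begin{equation}
\label{eq:epochinfo}
E\sum_t(d_t-d_{\rho(t)})^2\le(2w+16L\theta^2)\kappa^2\theta^2\alpha\le w\epsilon^2\alpha.
\end{equation}

\paragraph{Hits are rare in some economy}
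Choose $k$ with $E_0[N_k]\le R/K$, and let $j=\lceil wR/K\rceil$.
Then $P_0(N_k\ge j)\le1/w$.
Let $P'$ have the equilibrium drift up to the end of the epoch of the $j$th hit, and zero drift afterwards.
The event $N_k\ge j$ has the same probability under $P'$ and $P_k$.

Let $D$ be the quantity in Lemma \ref{lem:tv} for $P'$ and $P_0$.
Summing \eqref{eq:epochinfo} over the epochs up to the $j$th hit gives
\[
E'[D]\le w\epsilon^2j=O(w^{-5}).
\]
The lemma with $\bar D=w^{-3}$ yields $\TV(P',P_0)=o(1)$.
Hence $P_k(N_k\ge j)=o(1)$, and $E_k[N_k]\le j+o(R)=o(R)$.
By \eqref{eq:reginf}, regret is at least $(\kappa/2-o(1))N\theta$, which is of order $N^{4/5}/w^2$.
Multiplying by $H/12$ proves the theorem.
\qed

\subsection{Theorem \ref{th:upinf} (Upper bound for infinite lives)}

\begin{enumerate}
\item \textbf{Behavior within a round is nearly optimal}\\
For a household and a sequence of states in round $r$, let $Y_r$ be its total base.
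Let $u_r$ be its total utility, net of all adjustment costs except the one paid on entering the round.
Let $v_r(x)=\max[u_r-xY_r]$, over all such sequences, and let $G_r(x)$ be the base of a maximizer.
Normalize $v_r(1)=0$.
From now on these symbols denote averages over households, divided by $L$.
Then $G_r$ is non-increasing, with values in $[0,1]$, and $v_r(x)=\int_x^1G_r$.

Suppose that the tax is known to be $z$ throughout the round, and let $\zeta=v_r(z)-(u_r-zY_r)\ge0$.
A household could follow a maximizer in this round and keep its states in all other periods.
This raises its costs of entering and leaving the round by at most $H$ each.
So the expectation of $\zeta$, given the public history at the start of the round, is at most $2H/L=2/K^2$.

From $u_r-(z\pm1/K)Y_r\le v_r(z\pm1/K)$ we obtain
\begin{equation}
\label{eq:sandwich}
G_r(z+1/K)-K\zeta\le Y_r\le G_r(z-1/K)+K\zeta.
\end{equation}

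\item \textbf{Welfare under the algorithm}\\
Let $\mathcal H_r$ be the public history before the draw of round $r$.
Then $\bar g_r(z)=E[Y_r\mid\mathcal H_r,z_1=z]$.
Let $\bar G_r$ and $\bar v_r$ be the expectations of $G_r$ and $v_r$ given $\mathcal H_r$.
The draw is conditionally independent of the types, so \eqref{eq:sandwich} gives
\begin{equation}
\label{eq:sandwich2}
\bar G_r(z+1/K)-2/K\le\bar g_r(z)\le\bar G_r(z-1/K)+2/K.
\end{equation}
Summing over the grid and using monotonicity,
\begin{equation}
\label{eq:riemann}
|\W\bar g_r(z)-z\bar g_r(z)-\lambda\bar v_r(z)|\le4/K.
\end{equation}
Including the cost of entering the round, welfare per period is at least $zY_r+\lambda v_r(z)-\zeta-H/L$.
Its expectation is therefore at least $E\langle p_r,\W\bar g_r\rangle-7/K$.

\item \textbf{Welfare under a permanent tax}\\
Step 1 also applies under a permanent tax $x$.
Expected welfare per period in round $r$ is then at most
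\[
xE[G_r(x-1/K)]+2/K+\lambda E[v_r(x)].
\]
Let $z^*$ be the largest point of $\X$ not above $x-2/K$, or $0$ if there is none.
Then $0\le x-z^*\le3/K$.
By \eqref{eq:sandwich2}, the first term is at most $z^*E[\bar g_r(z^*)]+5/K$; this is immediate if $x<2/K$.
By \eqref{eq:riemann}, the whole expression is at most $E[\W\bar g_r(z^*)]+11/K$.

\item \textbf{Collecting inequalities}\\
A final incomplete round yields at most $2L$ under the permanent tax, and at least $-3H$ in expectation under the algorithm.
Apply Lemma \ref{lem:hedge}, with $B=1$ and $z=z^*$, to the $R=\lfloor T/L\rfloor$ complete rounds.
This gives
\[
\Reg\le L\big[K(1+K)\log K+25R/K\big]+2L+3H=O\big(HK^4\log K+T/K\big).
\]
The stated value of $K$ proves the theorem.\qed
\end{enumerate}

\end{document}
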